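# Own-price dominance and global convergence of the PIES algorithm for nonlinear demand, with an application to one-step Dantzig–Wolfe decomposition

Claude

*Autonomous unpublished manuscript*

**Keywords:** PIES algorithm; Equilibrium modeling; Variational inequalities; Gross substitutes; Dantzig–Wolfe decomposition

## Abstract

The PIES algorithm computes a market equilibrium by freezing cross prices in the demand functions and solving a sequence of convex programs. It is expected to converge when own-price effects dominate cross-price effects. We examine this rule for the undamped algorithm, with smooth nonlinear demand on a compact box of prices and arbitrary convex supply. Suppose that the goods are gross substitutes and that, at every price, the cross-price slopes in each row and column of the Jacobian sum to at most one quarter of the own-price slope in magnitude. Then the algorithm converges from every starting point. Its linear rate does not depend on the number of goods, the supply model, or how much the slopes vary. The algorithm can cycle with substitutes when the ratio is 72/73, and with complements at every positive ratio. For substitutes with additive cross-price effects, convergence to a unique equilibrium under every supply model is equivalent to the strict law of demand. For both convergent classes, Dantzig–Wolfe decomposition converges with a single PIES step per master problem and per subproblem, provided that its master problems are feasible, its multipliers are bounded and the price box is wide enough.

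## 1. Introduction

Large equilibrium models are often built by joining an optimization model of supply to an estimated system of demand functions. If the demand system is not integrable, no surplus function is available to maximize. The Project Independence Evaluation System (PIES) algorithm of Hogan [10] gets around this difficulty by making each demand depend on its own price only, with the other prices fixed at their latest values. The resulting model is a convex program, and its shadow prices start the next iteration.

Ahn and Hogan [1] give sufficient conditions for convergence; see also Irwin [11]. For variational inequality (VI) problems, the same iteration is known as diagonalization or the nonlinear Jacobi method. It has been analyzed by Pang and Chan [16], Florian and Spiess [7] and Dafermos [6]. These results are usually read as saying that the method works when own-price effects dominate cross-price effects. Near an equilibrium this reading is correct. However, the global conditions known to us compare slopes at *different* prices, or compare them with a fixed matrix. They can therefore fail for strongly curved demand, however weak the cross effects are at each price. Murphy and Mudrageda [15] report that in practice PIES tended to converge although the sufficient conditions were not met.

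The same question arises inside decomposition algorithms. Fuller and Chung [8] develop Dantzig–Wolfe (DW) decomposition for VI problems. Chung and Fuller [5] and Luna et al. [14] allow the subproblem to be approximated, and Jardim et al. [12] treat quasi-variational inequalities. Çelebi and Fuller [4] approximate the master problem. Their theory assumes that the approximation error is driven to zero, but their fastest computation takes just one PIES step in each master problem and each subproblem. They leave the convergence of that method open.

This paper asks whether dominance at each price implies global convergence for every convex supply model. Demand is continuously differentiable on a compact box of prices. The dominance ratio $\eta$ bounds the row and column sums of cross-price slopes relative to the own-price slope at the same point. We obtain the following results.

- For gross substitutes with $\eta\le 1/4$, PIES converges globally at a linear rate that depends only on $\eta$ (Theorem 1). This is the main result.
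- For gross substitutes with additive cross-price effects, no dominance is needed. PIES converges to a unique equilibrium for every supply model if and only if the strict law of demand holds (Theorem 2).
- In both classes, one-step DW decomposition converges without any control of accuracy, given feasible master problems, bounded multipliers and a wide enough price box (Theorem 3).
- Gross substitutes with $\eta<1$ do not suffice (Theorem 4). Without substitutability, no positive $\eta$ suffices, even for integrable demand (Theorem 5).

The results concern the undamped algorithm with exact own-price curves. They do not cover the step-function approximations used in the historical PIES model.

Several of our tools have antecedents. Testing a convex function at a weighted average of earlier points is the multiplier idea of Zames and Falb [19]. Level-set estimates under joint row and column conditions are typical of the theory of completely accretive operators [2]. Willems and Brockett [18] use rearrangement inequalities for stability, and Kharitenko and Scherer [13] construct convex nonlinearities that sustain periodic orbits. In the stability results just cited, the rest of the feedback loop is linear, whereas here it is the nonlinear demand system.

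Section 2 gives the background, Section 3 the convergence theory, and Section 4 the counterexamples.

## 2. Background

Prices lie in a compact box $P=[l,u]\subset R^n$, with $l_i<u_i$ for all $i$. Demand is a mapping $Q:P\to R^n$. A *supply model* is a closed proper convex profit function $\pi$ whose domain is contained in $P$. The supply at price $p$ is the subdifferential $\partial\pi(p)$. The usual example is

$$\pi(p)=\max\{p^Td-c(z)\mid (d,z)\in K\},\qquad p\in P, \tag{1}$$

with $\pi=+\infty$ outside $P$. Here $d$ is output, $z$ is a vector of activities, $c$ is a convex cost and $K$ is compact and convex. An *equilibrium* is a price $p^*$ with $Q(p^*)\in\partial\pi(p^*)$. If $\pi$ is the indicator function of a closed convex set $C\subseteq P$, this is the problem $VI(-Q,C)$. The results on PIES below therefore apply to the nonlinear Jacobi method as well.

Demand obeys the *strict law of demand* if

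$$(Q(x)-Q(y))^T(x-y)<0\qquad\text{for all } x\ne y \text{ in } P. \tag{2}$$

Write the Jacobian as $\nabla Q=-D+N$, where $D$ is diagonal and $N$ has zero diagonal. The classical local condition for convergence [1,16] is

$$\|D^{-1/2}ND^{-1/2}\|_2<1 \tag{3}$$

at the equilibrium. It yields a contraction in the norm defined by $D$. Far from equilibrium that norm changes from step to step. Arguments based on order or on the maximum norm [3,17] tolerate such changes, but they need a supply side that is separable or respects the order. A general linear program is neither.

Throughout, $e$ is the vector of ones and $\partial_jQ_i=\partial Q_i/\partial p_j$. For a vector or scalar $v$, we write $v^+=\max(v,0)$ and $v^-=\max(-v,0)$, and $|v|$ denotes the $\ell_1$ norm.

## 3. Convergence of the PIES algorithm and of one-step decomposition

### 3.1. The PIES algorithm

The approximate demand at the anchor $p$ is

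$$\tilde Q_i(p';p)=Q_i(p'_i,p_{-i}),\qquad i=1,\dots,n,$$

where $p_{-i}$ denotes the prices other than $p_i$. The *PIES step* from $p$ is the price $p'$ that satisfies

$$\tilde Q(p';p)\in\partial\pi(p'). \tag{4}$$

#### 3.1.1. Statement of the algorithm

**Step 0:** Choose $p^0\in P$ and set $k=0$.

**Step 1:** Let $p^{k+1}$ be the PIES step from $p^k$. Increase $k$ by one and repeat Step 1.

#### 3.1.2. Assumptions on demand

1. $Q$ is continuously differentiable on $P$, and $\partial_iQ_i<0$ for all $i$.
2. (Gross substitutes.) $\partial_jQ_i\ge0$ for $j\ne i$.
3. (Dominance with ratio $\eta\in(0,1)$.) At every point of $P$ and for every $i$,

$$\sum_{j\ne i}|\partial_jQ_i|\le\eta\,|\partial_iQ_i|,\qquad \sum_{j\ne i}|\partial_iQ_j|\le\eta\,|\partial_iQ_i| .$$

Assumption 1 is in force throughout. Under it, (4) is the optimality condition for minimizing the strictly convex function

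$$y\mapsto \pi(y)-\sum_i\int_{l_i}^{y_i}Q_i(s,p_{-i})\,ds$$

over $P$. The step therefore exists and is unique. Its graph is closed, so it depends continuously on $p$. Its fixed points are the equilibria, and one exists by Brouwer's theorem.

A *run* is a sequence in which each term is the PIES step from the preceding one. It is *two-sided* if it is indexed by all integers. We call $Q$ *stable* if every supply model has exactly one two-sided run. That run is then constant, and its value is the unique equilibrium.

**Lemma 1.** Let $x,y\in P$ and $(v-w)^T(x-y)\ge0$. There is a supply model, equal on $P$ to the maximum of two affine functions, with $v\in\partial\pi(x)$ and $w\in\partial\pi(y)$.

**Proof.** Take $\pi(s)=\max\{v^T(s-x),\ w^T(s-y)+v^T(y-x)\}$ on $P$. Both pieces are active at $y$, and the first is active at $x$. □

If (2) fails at $x\ne y$, Lemma 1 makes both points equilibria of one supply model. Hence uniqueness for every supply model implies (2), and so does stability.

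### 3.2. Substitutes with dominant own-price effects

**Theorem 1.** Let Assumptions 1–3 hold with $\eta\le1/4$, and put

$$\rho=\frac{2\eta}{(1-\eta)^3(1+\eta)}\le\frac{128}{135}.$$

Then $Q$ is stable. For every supply model, with equilibrium $p^*$, there are a function $L$ on $P$ and a constant $\kappa>0$ such that $L(p)\ge\kappa\|p-p^*\|_2^2$ and every run satisfies

$$L(p^{k+1})\le\rho\,L(p^k)<\infty\qquad\text{for all }k\ge1 .$$

The proof needs some notation and three lemmas. Fix an equilibrium $p^*$, let $q^*=Q(p^*)$, and translate prices so that $p^*=0$. Put $F=q^*-Q$, and replace $\pi(p)$ by $\pi(p)-\pi(0)-q^{*T}p$. Then $F(0)=0$ and $\pi\ge0=\pi(0)$. Each $F_i$ increases in $p_i$ and is nonincreasing in the other prices.

For $p\in P$ and $\tau\ge0$, let

$$a_\tau=(p-\tau e)^+,\qquad b_\tau=(p+\tau e)^-,\qquad w_\tau=a_\tau-b_\tau .$$

Thus $w_\tau$ is obtained by moving each price a distance $\tau$ toward equilibrium, stopping if it arrives there. Define

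$$U_+(p)=\int_0^\infty|F(a_\tau)^+|\,d\tau,\qquad U_-(p)=\int_0^\infty|F(-b_\tau)^-|\,d\tau,\qquad U=U_++U_- .$$

The integrands vanish for large $\tau$. Replacing $F(p)$ by $-F(-p)$, on the box $-P$, preserves the assumptions and exchanges $U_+$ and $U_-$. We call this *reflection*. All the auxiliary points used below lie in $P$, because $P$ is a box containing $0$.

**Lemma 2.** For points of $P$, the following hold.

(a) If $\delta\ge0$, $y_i-x_i\ge\eta\delta$ and $y_j-x_j\le\delta$ for all $j\ne i$, then $F_i(y)\ge F_i(x)$.

(b) If $x\ge0$, then $|F(x)^-|\le\eta\,|F(x)^+|$.

(c) If $0\le x\le z$, then $(1-\eta^2)\,|F(x)^+|\le|F(z)^+|$.

(d) Let $a=w^+$ and $b=w^-$, and put $\alpha=\sum_{i:w_i>0}F_i(w)^+$ and $\beta=\sum_{i:w_i<0}F_i(w)^-$. Then

$$(1-\eta)(\alpha+\beta)\le|F(a)^+|+|F(-b)^-| .$$

**Proof.** (a) The derivative of $F_i$ along the segment from $x$ to $y$ is at least $\eta\delta\,\partial_iF_i-\delta\sum_{j\ne i}|\partial_jF_i|$. This is nonnegative by the row condition.

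For the other parts we use the column condition in the following form:

$$\lambda^TF\ \text{ is nondecreasing in every price, for each }\lambda\in[\eta,1]^n. \tag{5}$$

Indeed, $\partial_j(\lambda^TF)\ge\eta\,\partial_jF_j-\sum_{i\ne j}|\partial_jF_i|\ge0$.

(b) Take $\lambda_i=\eta$ where $F_i(x)>0$ and $\lambda_i=1$ elsewhere, and use $\lambda^TF(x)\ge\lambda^TF(0)=0$.

(c) Take $\lambda_i=1$ where $F_i(x)>0$ and $\lambda_i=\eta$ elsewhere. By (5) and (b),

$$|F(z)^+|\ge\lambda^TF(z)\ge\lambda^TF(x)=|F(x)^+|-\eta|F(x)^-|\ge(1-\eta^2)|F(x)^+| .$$

(d) Let $J=\{j\mid w_j<0\}$. Apply (5) to $w\le a$, with $\lambda=\eta$ on $J$ and $\lambda=1$ elsewhere. This gives

$$\sum_{i\notin J}\big(F_i(w)-F_i(a)\big)\le\eta\sum_{j\in J}\big(F_j(a)-F_j(w)\big).$$

Each term on the left is nonnegative, since $w_i=a_i$ and $w\le a$. For $j\in J$ we have $a_j=0$, so $F_j(a)\le F_j(0)=0$. The right side is therefore at most $\eta\beta$. It follows that $\alpha\le|F(a)^+|+\eta\beta$. Reflection gives $\beta\le|F(-b)^-|+\eta\alpha$, and we add the two inequalities. □

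Now let $p,p'\in P$ be arbitrary, and define

$$g_i=F_i(p'_i,p_{-i}),\qquad m=p'-\eta p,\qquad \Gamma_+=\sum_i(g_im_i)^+,\qquad \Gamma_-=\sum_i(g_im_i)^- .$$

The next two lemmas show that $\Gamma_+$ controls the new error, while $\Gamma_-$ is small relative to the old error. The points $a_\tau$, $b_\tau$ and $w_\tau$ are always formed from $p$.

**Lemma 3.** $(1-\eta)(1-\eta^2)\,U(p')\le\Gamma_++\eta(1-\eta)\,U(p)$.

**Proof.** For $\sigma>0$, set

$$x=(p'-\sigma e)^+,\qquad y=a_{\sigma/\eta},\qquad z=\max(x,y),\qquad A_\sigma=\{i\mid x_i>y_i\}.$$

If $i\in A_\sigma$, then $p'_i-z_i=\sigma$, and $p_j-z_j\le\sigma/\eta$ for all $j$. Lemma 2(a), with $\delta=\sigma/\eta$, gives $F_i(z)\le g_i$. If $i\notin A_\sigma$, then $z_i=y_i$ and $z\ge y$, so $F_i(z)\le F_i(y)$. Lemma 2(c) now yields

$$(1-\eta^2)\,|F(x)^+|\le|F(z)^+|\le\sum_{i\in A_\sigma}g_i^++|F(a_{\sigma/\eta})^+| . \tag{6}$$

Membership $i\in A_\sigma$ requires both $p'_i-\sigma>0$ and $p'_i-\sigma>p_i-\sigma/\eta$. Equivalently,

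$$\frac{\eta(p_i-p'_i)}{1-\eta}<\sigma<p'_i .$$

This interval has length $m_i^+/(1-\eta)$. Integrating (6) over $\sigma>0$ therefore gives

$$(1-\eta^2)\,U_+(p')\le\frac1{1-\eta}\sum_ig_i^+m_i^++\eta\,U_+(p).$$

Reflection gives the corresponding inequality for $U_-$, with $\sum_ig_i^-m_i^-$ on the right. The two sums add up to $\Gamma_+$. □

**Lemma 4.** $\displaystyle\Gamma_-\le\Big(\eta^2+\frac{\eta(1+\eta)}{1-\eta}\Big)U(p)$.

**Proof.** We have $\Gamma_-=\sum_ig_i^-m_i^++\sum_ig_i^+m_i^-$, and we begin with the first sum. If $m_i>0$, then $m_i$ is the length of the interval $(\eta p_i,p'_i)$. Let $r_i$ and $s_i$ be the lengths of its parts to the right and to the left of zero. If $m_i\le0$, set $r_i=s_i=0$.

Suppose that $\sigma$ lies in the right part. Then the $i$th coordinate of $a_{\sigma/\eta}$ is zero, and $p'_i>\sigma$. Lemma 2(a), with $\delta=\sigma/\eta$, gives $g_i\ge F_i(a_{\sigma/\eta})$. Hence, by Lemma 2(b),

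$$\sum_ig_i^-r_i\le\int_0^\infty|F(a_{\sigma/\eta})^-|\,d\sigma\le\eta^2U_+(p). \tag{7}$$

Suppose next that $s_i>0$. Then $p_i<0$. Put $t_i=\min(p'_i,0)-p_i>0$, and note that

$$s_i=\min(p'_i,0)-\eta p_i\le\eta t_i .$$

For $0<\tau<t_i/(1+\eta)$, the $i$th coordinate of $w_\tau$ is $p_i+\tau<0$. Moreover, $p'_i-(p_i+\tau)\ge t_i-\tau>\eta\tau$, and $p-w_\tau\le\tau e$. Lemma 2(a), with $\delta=\tau$, gives $g_i\ge F_i(w_\tau)$. Let $\alpha(\tau)$ and $\beta(\tau)$ be the sums of Lemma 2(d) at $w_\tau$. Then

$$\sum_ig_i^-s_i\le\eta(1+\eta)\int_0^\infty\beta(\tau)\,d\tau. \tag{8}$$

By reflection, $\sum_ig_i^+m_i^-\le\eta^2U_-(p)+\eta(1+\eta)\int_0^\infty\alpha(\tau)\,d\tau$. Add this to (7) and (8). Lemma 2(d) gives $\int_0^\infty(\alpha+\beta)\,d\tau\le U(p)/(1-\eta)$, which completes the proof. □

**Proof of Theorem 1.** Let $p'$ be the PIES step from $p$, so that $-g\in\partial\pi(p')$. Apply the subgradient inequality at the point $\eta p$, and use convexity together with $\pi(0)=0$:

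$$\pi(p')+\Gamma_+-\Gamma_-=\pi(p')+g^T(p'-\eta p)\le\pi(\eta p)\le\eta\,\pi(p). \tag{9}$$

Define $L=\pi+(1-\eta)(1-\eta^2)U$. Lemma 3, inequality (9) and Lemma 4 give

$$L(p')\le\eta\pi(p)+\Big(\eta(1-\eta)+\eta^2+\frac{\eta(1+\eta)}{1-\eta}\Big)U(p)=\eta\pi(p)+\frac{2\eta}{1-\eta}U(p)\le\rho L(p).$$

Let $\mu>0$ be the minimum of $\partial_iF_i$ over all $i$ and all of $P$. The column condition gives $|F(a_\tau)^+|\ge e^TF(a_\tau)\ge(1-\eta)\mu|a_\tau|$. Integrating and reflecting, we obtain $U(p)\ge\frac12(1-\eta)\mu\|p\|_2^2$. This provides $\kappa$.

Finally, the subgradient inequality at $0$ gives $\pi(p')\le-g^Tp'$. Since $F$ is bounded on $P$, it follows that $L$ is bounded by a constant $\bar L$ at all points produced by a step. On a two-sided run, $L(p^k)\le\rho^{\,j}\bar L$ for every $j\ge0$, so $p^k=0$. Thus $Q$ is stable. □

**Remark 1.** Assumption 3 compares slopes at one point only. It is preserved when demand systems are added together, and it need hold only in some fixed system of units, because rescaling the goods does not change PIES. For example, $Q_i=\exp(-p_i)\big(\sum_j\exp(-p_j)\big)^{-\eta}$ satisfies Assumptions 1–3 on every box, although the variation of its slopes is unbounded as the box grows. For $\eta=0.1$, the theorem gives $\rho<1/4$.

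**Remark 2.** The usual analysis compares $p'$ with the equilibrium alone. It then meets terms in which one price falls from a high level while the other prices are still frozen at high levels. The column condition does not directly control these terms, because they are evaluated at $n$ different points. With the test point $\eta p$ in (9), such terms either have the favorable sign or can be compared at a common point by Lemma 2(a).

### 3.3. Substitutes with additive cross-price effects

Dominance can be dispensed with when the cross prices enter additively. Suppose that

$$Q_i(p)=\varphi_i(p_i)+p_i^{-\theta_i}\sum_{j\ne i}\psi_{ij}(p_j), \tag{10}$$

where each $\psi_{ij}$ is nondecreasing, $0\le\theta_i\le1$, and $l_i>0$ whenever $\theta_i>0$. With nonnegative cross coefficients, this form includes linear demand ($\theta_i=0$) and generalized Leontief demand ($\theta_i=1/2$). It also includes demand whose expenditures are linear in log prices ($\theta_i=1$).

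**Theorem 2.** Let Assumption 1 and (10) hold. The following are equivalent:

(a) the strict law of demand (2) holds;

(b) for every supply model, the equilibrium is unique and every run converges to it;

(c) $Q$ is stable.

**Proof.** By Lemma 1, each of (b) and (c) implies (a). Assume (a), and fix an equilibrium $p^*$. Put

$$\Phi(y,x)=(y-p^*)^T\big(\tilde Q(y;x)-Q(p^*)\big),\qquad W(x)=-\Phi(x,x).$$

Monotonicity of $\partial\pi$ gives $\Phi(p^k,p^{k-1})\ge0$ along any run. By (2) and compactness, $W\ge0$, and for each $\varepsilon>0$ there is $\nu(\varepsilon)>0$ such that $W(x)\ge\nu(\varepsilon)$ whenever $\|x-p^*\|_\infty\ge\varepsilon$.

Take a segment $p^s,\dots,p^t$ of a run. Sort the prices of each good separately into increasing order. This produces points $\hat p^s\le\dots\le\hat p^t$ of $P$.

By (10), $\Phi(y,x)$ is a sum of functions of single coordinates of $y$ and of products $\chi_i(y_i)\psi_{ij}(x_j)$, where $\chi_i(r)=(r-p_i^*)r^{-\theta_i}$. Each $\chi_i$ is nondecreasing. This is clear for $\theta_i=0$, and otherwise

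$$\chi_i'(r)=r^{-\theta_i-1}\big((1-\theta_i)r+\theta_ip_i^*\big)\ge0 .$$

Sorting leaves the sums of the single-coordinate terms unchanged. By the rearrangement inequality [9], a sum of products of two finite sequences is largest when the sequences are similarly ordered. Therefore

$$\Phi(p^s,p^t)+\sum_{k=s+1}^t\Phi(p^k,p^{k-1})\le\sum_{k=s}^t\Phi(\hat p^k,\hat p^k).$$

It follows that $\sum_{k=s}^tW(\hat p^k)\le-\Phi(p^s,p^t)\le C|p^s-p^*|$, with $C$ independent of $s$ and $t$. Sorting preserves the values taken by each coordinate, so for every $i$,

$$\#\{k\in[s,t]:\ |p_i^k-p_i^*|\ge\varepsilon\}\le C|p^s-p^*|/\nu(\varepsilon). \tag{11}$$

The right side is bounded. Hence $p^k\to p^*$ as $k\to\infty$, which proves (b). On a two-sided run, (11) also gives $p^s\to p^*$ as $s\to-\infty$. Taking this limit in (11) shows that the count is zero for every $\varepsilon$, which proves (c). □

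### 3.4. Dantzig–Wolfe decomposition with one PIES step

Following [4,8], write $x=(d,z)$ and $K=\{x\in\bar K\mid h(x)\ge0\}$, where $h(x)\ge0$ are the complicating constraints. We seek $x^*\in K$ and $p^*\in P$ such that $d^*=Q(p^*)$ and $x^*$ maximizes $p^{*T}d-c(z)$ over $K$.

#### 3.4.1. One-step DW algorithm

**Step 0:** Choose $p_M^0\in P$ and a finite set of proposals $X^1\subset\bar K$. Set $k=1$.

**Step 1:** Let $K^k=\{x\in\operatorname{conv}X^k\mid h(x)\ge0\}$. Take one PIES step from $p_M^{k-1}$ for the supply model (1) on $K^k$. Record the price $p_M^k$, the solution $x_M^k$ and the multipliers $\omega^k$ of the complicating constraints.

**Step 2:** Take one PIES step from $p_M^k$ for the supply model on $\bar K$ with cost

$$C_k(x)=c(z)-\omega^{kT}\nabla h(x_M^k)\,x .$$

Record the price $p_S^{k+1}$ and the solution $x_S^{k+1}$. Set $X^{k+1}=X^k\cup\{x_S^{k+1}\}$, increase $k$ by one, and go to Step 1.

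This has the form of Case C in Çelebi and Fuller [4]. We also allow the variant in which Step 2 computes an exact equilibrium of its supply model, as in their Case B.

#### 3.4.2. Extra assumptions for the one-step DW algorithm

4. $\bar K$ is compact and convex. The cost $c$ is convex, the components of $h$ are concave, and all are continuously differentiable.
5. $K^1$ is nonempty, and the multipliers $\omega^k$ exist and form a bounded sequence.
6. $Q(u)\le d\le Q(l)$ for all $(d,z)\in\bar K$.

Assumptions 4 and 5 correspond to the standing assumptions of [4]. The multiplier conditions are that $\omega^k\ge0$, that $\omega^{kT}h(x_M^k)=0$, and that $x_M^k$ maximizes $p_M^{kT}d-C_k(x)$ over $\operatorname{conv}X^k$.

For gross substitutes, Assumption 6 ensures that the price bounds do not bind. To see this, write (4) as $\tilde Q(p';p)=d+v$, where $(d,z)$ maximizes profit at $p'$ and $v$ is normal to $P$ at $p'$. If $p'_i=u_i$, then $v_i\ge0$, while $\tilde Q_i(p';p)\le Q_i(u)\le d_i$. Hence $v_i=0$. The lower bound is treated in the same way. Each step therefore has a profit-maximizing solution with $d=\tilde Q(p';p)$, and this is the solution recorded.

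**Theorem 3.** Let Assumptions 1, 2 and 4–6 hold, and let $Q$ be stable, as it is under Theorem 1 or Theorem 2(a). Then, in either variant, $p_M^k$ converges to the equilibrium price $p^*$ of the original problem and $d_M^k\to Q(p^*)$. Every limit point of $x_M^k$, together with $p^*$, solves the original problem.

**Proof.** Let $\pi_k$ be the profit function of $K^k$. The sets $K^k$ increase, so $\pi_k$ increases to the profit function $\pi_\infty$ of the closure of their union. By Dini's theorem, the convergence is uniform on $P$. Let $\bar p$ be the unique equilibrium of $\pi_\infty$.

Consider any convergent subsequence $p_M^{k_j}$. By diagonal extraction, we may assume that $p_M^{k_j+t}$ converges for every integer $t$. The inequalities

$$\pi_k(y)\ge\pi_k(p_M^k)+\tilde Q(p_M^k;p_M^{k-1})^T(y-p_M^k),\qquad y\in P,$$

pass to the limit. The limits thus form a two-sided run for $\pi_\infty$, and stability makes them all equal to $\bar p$. Consequently $p_M^k\to\bar p$ and $d_M^k=\tilde Q(p_M^k;p_M^{k-1})\to Q(\bar p)$.

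The rest adapts the limit argument of Fuller and Chung [8]. Take a subsequence along which $(x_M^k,\omega^k,x_S^{k+1},p_S^{k+1})$ converges to $(x_M,\omega,x_S,p_S)$, and put $C(x)=c(z)-\omega^T\nabla h(x_M)x$. For $j>k$, the proposal $x_S^{k+1}$ is available to master problem $j$. In the multiplier condition, let $j\to\infty$ and then $k\to\infty$ along the subsequence. We obtain

$$\bar p^Td_M-C(x_M)\ge\bar p^Td_S-C(x_S). \tag{12}$$

The subproblem gives

$$p_S^Td_S-C(x_S)\ge p_S^Td-C(x)\qquad\text{for all }x\in\bar K. \tag{13}$$

Set $x=x_M$ in (13) and add (12), to get $(p_S-\bar p)^T(d_S-Q(\bar p))\ge0$. In the one-step variant, $d_S=\tilde Q(p_S;\bar p)$, so Assumption 1 forces $p_S=\bar p$. In the exact variant, $d_S=Q(p_S)$, and (2) forces the same conclusion.

Now (12) and (13) show that $x_M$ maximizes $\bar p^Td-C(x)$ over $\bar K$. For $x\in K$, concavity and complementarity give

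$$\omega^T\nabla h(x_M)(x-x_M)\ge\omega^T\big(h(x)-h(x_M)\big)\ge0 .$$

Hence $x_M\in K$ maximizes $\bar p^Td-c(z)$ over $K$. Since $d_M=Q(\bar p)$, the pair $(x_M,\bar p)$ solves the original problem, and $\bar p=p^*$. Every limit point of $x_M^k$ arises from such a subsequence. □

**Remark 3.** The vanishing of the master approximation error is an assumption in [4]. Here it is a conclusion. Our steps are anchored at the latest prices. Theorem 3 does not cover the variants in Appendix B of [4], which are anchored at the latest quantities.

## 4. Two models on which the algorithm cycles

Assumption 3 and the Cauchy–Schwarz inequality give

$$|x^TNy|\le\Big(\sum_{i,j}|N_{ij}|x_i^2\Big)^{1/2}\Big(\sum_{i,j}|N_{ij}|y_j^2\Big)^{1/2}\le\eta\,(x^TDx)^{1/2}(y^TDy)^{1/2}.$$

Both models in this section therefore satisfy the classical condition (3) at every price. They also obey (2) and have a unique equilibrium. In each of them, $q_0$ is an arbitrary constant, which may be taken large enough to make demand positive.

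### 4.1. Substitutes with strictly dominant own-price effects

**Theorem 4.** There are a smooth demand system with nine goods, satisfying Assumptions 1–3 with $\eta=72/73$, and a polyhedral supply model for which PIES has a cycle of period three.

**Proof.** Choose a smooth function $H$ with $H=0$ on $(-\infty,0]$, $0\le H'\le1$ and $H(1)>23/24$. The goods are $A_i,B_i,C_i$, with prices $a_i,b_i,c_i\in[0,3]$, where $i\in\{0,1,2\}$ is read modulo 3. Define

$$\begin{aligned}
Q_{A_i}&=q_0-25a_i+24a_{i-1}-24H(a_i-b_i)-24H(a_i-c_{i-1}),\\
Q_{B_i}&=q_0-25b_i+24b_{i-1}+24H(a_i-b_i),\\
Q_{C_i}&=q_0-25c_i+24c_{i-1}+24H(a_i-c_{i-1}).
\end{aligned}$$

The off-diagonal entries of the Jacobian are nonnegative, and its diagonal entries lie in $[-73,-25]$. Every row and every column sums to $-1$. Assumptions 1–3 follow.

Let $S$ be the cyclic shift that gives each good of index $i$ the price of the corresponding good of index $i-1$. Let $p$ be the point with

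$$a=(3,0,0),\qquad b=(0,3,2),\qquad c=(3,0,2),$$

and let $\pi$ be the indicator function of the triangle with vertices $p,Sp,S^2p$. This is the profit function of a producer with cost $\max_j(S^jp)^Td$.

In $\tilde Q(Sp;p)$, the arguments of $H$ for good $A_i$ are $a_{i-1}-b_i$ and $a_{i-1}-c_{i-1}$. These are nonpositive for all $i$. For $B_i$ and $C_i$, the arguments are $a_i-b_{i-1}$ and $a_i-c_{i-1}$. These equal 1 for $i=0$ and are nonpositive otherwise. Thus

$$\tilde Q(Sp;p)=q_0e-Sp+24H(1)\,v,$$

where $v$ is the indicator vector of the goods $B_0$ and $C_0$.

For $y\in\{p,S^2p\}$, direct calculation gives

$$e^T(Sp-y)=0,\qquad (Sp)^T(Sp-y)=35-12=23,\qquad v^T(Sp-y)=4-3=1 .$$

Hence $\tilde Q(Sp;p)^T(Sp-y)=24H(1)-23>0$. This shows that $\tilde Q(Sp;p)\in\partial\pi(Sp)$, so the step from $p$ is $Sp$. The model is invariant under $S$, so the run continues through $S^2p$ and back to $p$. □

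The inequalities are strict, so every starting point close to $p$ enters the cycle after one step. Each nonlinear term involves only two prices. Theorem 2 therefore does not extend even to pairwise interactions.

### 4.2. Complements with arbitrarily weak cross-price effects

**Theorem 5.** For every $\eta\in(0,1)$ and all sufficiently large numbers of goods, there are a smooth integrable demand system, satisfying Assumptions 1 and 3 with ratio $\eta$, and a polyhedral supply model for which PIES has a cycle of period two.

**Proof.** Let $\gamma=\eta/2$, take goods $0,1,\dots,m$, and put $M=m^{2+2\gamma}$. The box is given by $0\le p_0\le\gamma/4$ and $0\le p_k\le\log m$ for $k\ge1$. Set

$$B=\sum_{k=1}^m\exp(p_k),\qquad f(p)=\frac{\exp(\gamma p_0)B^{1+\gamma}}{1+\gamma}+\frac M2p_0^2,\qquad Q=q_0e-\nabla f .$$

Write $f_i=\partial_if$. For $k\ge1$, we have $f_k=\exp(\gamma p_0+p_k)B^\gamma$. In row $k$ of the Hessian, the diagonal entry is at least $f_k$, and the other entries are positive with sum at most $2\gamma f_k$. In row 0, the diagonal entry is at least $M$. Since $B\le m^2$, the other entries sum to $\gamma\exp(\gamma p_0)B^{1+\gamma}\le2\gamma M$. The Hessian is symmetric, so Assumptions 1 and 3 hold.

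Let $x$ be the upper corner of the box and let $y=0$. For $k\ge1$,

$$f_k(x_k,y_{-k})=m(2m-1)^\gamma\le2m^{1+\gamma},\qquad f_k(y_k,x_{-k})>0 .$$

For good 0,

$$f_0(x_0,y_{-0})\le m^{1+\gamma}+\frac{\gamma M}4,\qquad f_0(y_0,x_{-0})=\frac{\gamma M}{1+\gamma}\ge\frac{\gamma M}2 .$$

Combining these estimates,

$$\big(\tilde Q(x;y)-\tilde Q(y;x)\big)^T(x-y)\ge\frac{\gamma^2}{16}m^{2+2\gamma}-m^{1+\gamma}-2m^{2+\gamma}\log m .$$

The right side is positive for large $m$. Lemma 1 then gives a supply model with $\tilde Q(x;y)\in\partial\pi(x)$ and $\tilde Q(y;x)\in\partial\pi(y)$. For this model, PIES alternates between $x$ and $y$. □

## 5. Conclusions and future research

For nonlinear demand, dominance of own-price effects at every price does not by itself make PIES converge, however strong the dominance is. For gross substitutes it does, once the ratio is at most $1/4$, and the rate is then uniform over dimensions and convex supply models. For substitutes with additive cross-price effects, the strict law of demand is the exact condition. Under the extra assumptions of Section 3.4, both positive results carry over to DW decomposition with one convex program for each master problem and each subproblem.

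Several questions remain. The constant $1/4$ is not sharp. The critical ratio for gross substitutes lies between $1/4$ and $72/73$, and we have not determined it. Theorem 3 gives no bound on the number of proposals. It would also be useful to extend Theorem 1 to damped updates and to step-function approximations of the own-price curves.
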